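# Low-rank responses force Kronecker structure in matrix-valued regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression of a matrix response on a matrix predictor $X$ of rank $k$. If the coefficient is a sum of $d$ Kronecker products, as in Chen and Tang (2024), then every mean response has rank at most $kd$. We prove a converse with sharp constants. Let $X$ be a Gaussian sample covariance matrix, or a cross-covariance matrix of two independent Gaussian samples, based on $k$ observations. For an arbitrary coefficient, consider the mean squared error of truncating each mean response to rank $kd$ by its own SVD. This error is matched, within a factor $1+\epsilon$, by one linear model with at most $(1+\epsilon)d$ Kronecker terms in $X$ or $X^\top$, plus components confined to fixed row and column spaces of dimension $O_\epsilon(kd)$. There is no assumption on dimensions or conditioning, and neither factor $1+\epsilon$ can be replaced by a constant below one. We also give an exact version. When the responses share no dominant direction, the singular values of the rearranged coefficient can be estimated from the responses alone.

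## 1 Introduction

Many regression problems pair a matrix of outcomes with a matrix of covariates. The covariate often has low rank by construction. For example, a connectivity matrix computed from $k$ time points has rank at most $k$, however many channels are recorded. For predictors $X_i\in\mathbb R^{q_1\times q_2}$ and responses $Y_i\in\mathbb R^{p_1\times p_2}$, the general linear model is

$$Y_i=\Phi(X_i)+E_i,\qquad \mathrm{vec}\,\Phi(X)=\nu\,\mathrm{vec}(X),\qquad i=1,\dots,n. \tag{1}$$

The coefficient $\nu$ has $p_1p_2q_1q_2$ entries. To reduce this number, Chen and Tang (2024) extend the bilinear model of Ding and Cook (2018) and assume that

$$\Phi(X)=\sum_{s=1}^d\beta_{1s}X\beta_{2s}^\top. \tag{2}$$

Their KRO-PRO-FAC algorithm applies the rearrangement of Van Loan and Pitsianis (1993) to the least squares estimate and truncates its SVD. They also try a variant, KRO-PRO-FAC($\alpha$), that first truncates each response to rank $\alpha$. Its motivation is that Eq. (2) makes the mean responses low-rank.

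We ask whether this implication can be reversed. *If a linear regression sends low-rank predictors to nearly low-rank responses, must it be close to a sum of Kronecker products, and with how many terms?* Low rank can be seen in individual responses, whereas least squares estimation of $\nu$ needs $n\ge q_1q_2$. The question also measures the cost of assuming Eq. (2), since the SVD adapts to each response and a linear model cannot.

Two lines of work are closest. The first concerns exact rank. Marcus and Moyls (1959) classified linear maps that preserve rank one; see Li, Rodman and Šemrl (2002) and Huang (2026) for other rank conditions. Flanders (1962) treated spaces of matrices of bounded rank. Following Cohen and Moshkovitz (2023), Moshkovitz and Zhu (2026) bounded the partition rank of a matrix of multilinear forms by a constant multiple of its maximal rank. For rank-one predictors and responses of rank at most $\alpha$, this gives $O(\alpha)$ components of the four kinds described in Section 2.1. These exact arguments do not give dimension-free bounds when the rank is only approximately low.

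The second line is the noncommutative Khintchine inequality and its extensions (Lust-Piquard and Pisier, 1991; Haagerup and Pisier, 1993; Pisier and Ricard, 2017; Cadilhac, 2019; Bandeira et al., 2025). These results compare norms of a random matrix with norms of rearrangements of its coefficients, up to constant or logarithmic factors. They do not determine the number of terms or the error at a prescribed rank.

In this paper we obtain both, with leading constant one. Section 2 describes the model class and the construction. Section 3 states an exact converse and our main result, a stable converse. Section 4 shows that the constants are sharp. All proofs are in the appendix.

## 2 Methodologies

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and $M^{(\alpha)}$ for a truncated SVD of rank $\alpha$. The Frobenius and spectral norms are $\|M\|_F$ and $\|M\|_2$, and $\|M\|_{S_4}^4=\sum_j\sigma_j^4(M)$. All projections are orthogonal, and the corank of a projection is the dimension of its kernel. The letter $C$ denotes an absolute constant that may change from line to line.

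### 2.1 Terms and frames

Call $X\mapsto\beta_1X\beta_2^\top$ a *direct term* and $X\mapsto\beta_1X^\top\beta_2^\top$ a *transposed term*. Neither increases rank. A map also has low-rank values if all their columns, or all their rows, lie in one small subspace. We call such a subspace a *frame*, by analogy with the population frames of Crainiceanu et al. (2011).

**Definition 1.** The class $\mathcal K(m,r)$ consists of the maps

$$X\mapsto\sum_{s\le m_1}\beta_{1s}X\beta_{2s}^\top+\sum_{m_1<s\le m}\beta_{1s}X^\top\beta_{2s}^\top+\Lambda_1f_1(X)+f_2(X)\Lambda_2^\top,$$

where $0\le m_1\le m$, the fixed matrices $\Lambda_1,\Lambda_2$ have at most $r$ columns, and $f_1,f_2$ are arbitrary linear maps. Non-integer $m$ and $r$ are rounded down.

On symmetric predictors the two types of terms coincide, so $\mathcal K(d,0)$ is then exactly the model in Eq. (2).

### 2.2 Two approximation errors

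Let $X$ be random with rank at most $k$, and let $M=\Phi(X)$ be the mean response. We compare

$$\tau(\alpha)=\mathbb E\|M-M^{(\alpha)}\|_F^2,\qquad \mathrm{err}(m,r)=\inf_{\Phi'\in\mathcal K(m,r)}\mathbb E\|\Phi(X)-\Phi'(X)\|_F^2 .$$

By the Eckart–Young theorem, $\tau(\alpha)$ is the least error of *any* function of $X$, linear or not, whose values have rank at most $\alpha$. In particular $\tau(kd)\le\mathrm{err}(d,0)$. We want an inequality in the other direction.

### 2.3 Constructing the approximation

Let $R(\nu)$ be the Van Loan–Pitsianis rearrangement, the linear operation with $R(\beta_2\otimes\beta_1)=\mathrm{vec}(\beta_2)\mathrm{vec}(\beta_1)^\top$. Let $R'(\nu)$ be the same rearrangement with $X^\top$ regarded as the predictor. Singular components of $R(\nu)$ are direct terms, and those of $R'(\nu)$ are transposed terms. Pool the singular values of both matrices into one list $\lambda_1\ge\lambda_2\ge\cdots$, and let $\nu_d$ be the sum of the $d$ leading components. This is the truncation step of KRO-PRO-FAC, run on both rearrangements.

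Corollary 2 below shows that $\nu_d$ suffices when the responses share no dominant direction and an additive error $o(\|\nu\|_F^2)$ is acceptable. However, $\tau(kd)$ can be arbitrarily small relative to $\|\nu\|_F^2$. A bound relative to $\tau(kd)$ needs a different construction.

**Step 1:** Find an approximation whose size and error are right up to constant factors.

**Step 2:** Enlarge it until the remainder has almost all its energy in small singular values.

**Step 3:** Reweight the rows and columns so that the terms act on nearly orthogonal directions, whatever their magnitudes.

**Step 4:** Keep the largest terms, and use the heavily reweighted directions as additional frames.

## 3 Theoretical Results

We begin with exact rank, where no distribution for $X$ is needed.

**Theorem 1.** *Suppose that $\operatorname{rank}\Phi(X)\le\alpha$ whenever $\operatorname{rank}X\le k$. Then*

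$$\Phi\in\mathcal K\big(\lfloor\alpha/k\rfloor,\ \alpha+\lfloor\alpha/k\rfloor\big).$$

For approximate rank we use the following designs.

**Condition 1.** *The predictor is $X=k^{-1/2}\sum_{a=1}^ku_av_a^\top$, where either*

*(a) all $u_a\in\mathbb R^{q_1}$ and $v_a\in\mathbb R^{q_2}$ are independent standard Gaussian vectors, or*

*(b) $q_1=q_2$, the $u_a$ are independent standard Gaussian vectors, and $v_a=u_a$.*

Under (a) the vector $\mathrm{vec}(X)$ has mean zero and identity covariance. The error $\mathbb E\|\Phi(X)-\Phi'(X)\|_F^2$ is then $\|\nu-\nu'\|_F^2$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Condition 1, for all dimensions, every linear map $\Phi$, all integers $k,d\ge1$ and every $\epsilon\in(0,1)$,*

$$\mathrm{err}\big((1+\epsilon)d,\ C\epsilon^{-19}kd\big)\le(1+\epsilon)\,\tau(kd). \tag{3}$$

*In particular, $d$ terms suffice if $\epsilon<1/d$. Under Condition 1(b) all terms can be taken direct.*

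**Remark 1.** Nonsingular covariance matrices for the $u_a$ and $v_a$ can be absorbed into $\Phi$, so Eq. (3) also holds for them. The count of terms matters most when $k\ll q_1,q_2$, since otherwise terms may fit inside the frames. We have not optimized the exponent 19.

The frames can be dropped when no fixed direction carries much of the signal. For $M$ not almost surely zero, put

$$\mu=\frac{\max\{\|\mathbb EMM^\top\|_2,\ \|\mathbb EM^\top M\|_2\}}{\mathbb E\|M\|_F^2}.$$

**Corollary 1.** *Under Condition 1, for $0<\epsilon<1/d$,*

$$\tau(kd)\le\mathrm{err}(d,0)\le(1+\epsilon)\tau(kd)+C\epsilon^{-19}kd\,\mu\,\mathbb E\|M\|_F^2 .$$

**Corollary 2.** *Fix $k$ and $d$, and consider a sequence of models satisfying Condition 1(a) with $\mu\to0$. Then*

$$\|\nu-\nu_d\|_F^2=\tau(kd)+o(\|\nu\|_F^2).$$

*If also the pairs $(X_i,E_i)$ are iid, $n\to\infty$ and $\mathbb E\|E_1\|_2^2=o(\|\nu\|_F^2)$, then*

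$$\frac1n\sum_{i=1}^n\ \sum_{j=k(d-1)+1}^{kd}\sigma_j^2(Y_i)=\lambda_d^2+o_P(\|\nu\|_F^2).$$

The last statistic does not use the predictors or assume Eq. (2). The sample size may grow arbitrarily slowly relative to $q_1q_2$.

## 4 Examples

The following examples are computed analytically. They use Condition 1(a) with $q_1=q_2=q$ and $k$ fixed. We use the inequality

$$\tau(km)\le\mathrm{err}(m,0)\le\mathrm{err}(m,r)+2r\mu\,\mathbb E\|M\|_F^2, \tag{4}$$

proved in Section A.5.

### 4.1 Both constants are sharp

Let $\Phi(X)=I_D\otimes X$, so that $\mu=1/(Dq)$. As $q\to\infty$, the $kD$ nonzero singular values of $M/q$ converge in $L^2$ to $k^{-1/2}$. Keeping $m$ diagonal blocks is a model with $m$ terms. Hence Eq. (4) gives, for $m\le D$ and $r=o(q)$,

$$\frac{\tau(km)}{\|\nu\|_F^2}\to1-\frac mD,\qquad \frac{\mathrm{err}(m,r)}{\|\nu\|_F^2}\to1-\frac mD.$$

For $D=d$ we have $\tau(kd)=0$, yet $d-1$ terms leave a positive error. So the number of terms cannot be lowered in Theorem 1, nor below $d$ in Theorem 2. Taking $D$ large shows that the error factor in Eq. (3) cannot be less than one.

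### 4.2 Transposed terms and frames are needed

For $\Phi(X)=X^\top$ we have $\tau(k)=0$, while $R(\nu)$ is a permutation matrix of order $q^2$. Thus $m$ direct terms and frames of size $r$ explain at most a fraction $m/q^2+2r/q$ of $\|\nu\|_F^2$.

If $p_1=\alpha$ and $p_2=q$, every $\Phi$ satisfies the hypothesis of Theorem 1. These maps form a space of dimension $\alpha q^3$, whereas $\mathcal K(m,r)$ has $rq^3+O(q^2)$ parameters. So frames of size $\alpha$ are necessary, and the size in Theorem 1 is optimal up to a factor $1+1/k$.

### 4.3 The frames are not principal components

Let $\Phi(X)$ be block diagonal with blocks $LX$ and the single row $\mathrm{vec}(X)^\top$, where $L^2>q$. Then $\tau(2k)=0$. The leading $q$ eigenvectors of both $\mathbb EMM^\top$ and $\mathbb EM^\top M$ belong to the first block. In the second block, $m$ terms depend on at most $mq$ linear functionals of $X$. Frames made of those eigenvectors therefore leave an error of at least $q^2-mq$.

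## 5 Conclusion

For the low-rank predictors considered here, a short Kronecker expansion is necessary as well as sufficient for low-rank mean responses, once fixed frames are allowed. Each term accounts for $k$ singular values of the response, and the linear model approximates the responses essentially as well as their individual SVDs.

Three questions remain open. The first is whether exactly $d$ terms suffice in Theorem 2 with frames of size $C_\epsilon kd$ for all $d$, as Theorem 1 suggests. The second is whether the approximation can be found efficiently from data, since Theorem 2 is an existence result. The third is whether the Gaussian assumption on the factors of $X$ can be removed.

## Appendix A: Proofs of Stated Results

Write $\Phi(u,v)=\Phi(uv^\top)$, $\Phi_{ij}=\Phi(e_i,e_j)$ and $\|\Phi\|^2=\sum_{i,j}\|\Phi_{ij}\|_F^2=\|\nu\|_F^2$. We use the following facts over both $\mathbb R$ and $\mathbb C$.

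- The class $\mathcal K(m,r)$ is preserved by multiplication by fixed matrices on either side. Its parameters add when maps are added.
- If $P,Q$ are projections of corank at most $r$, then $\Phi-P\Phi Q\in\mathcal K(0,r)$. Every $\Phi'\in\mathcal K(m,r)$ admits such $P,Q$ with $P\Phi'Q\in\mathcal K(m,0)$.
- If $A(\cdot),B(\cdot)$ are linear and $\Pi$ is a fixed matrix of rank $m$, then $A(u)\Pi B(v)$ is a sum of $m$ direct terms. With $u$ and $v$ exchanged, it is a sum of $m$ transposed terms.

### A.1 Proof of Theorem 1

For a matrix $M_0$, let $P,Q$ be its *kernel projections*, onto $\ker M_0^\top$ and $\ker M_0$. For small $\Delta$, the rank of $M_0+\Delta$ is $\operatorname{rank}M_0$ plus the rank of the Schur complement

$$P\Delta Q-P\Delta M_0^+\Delta Q+O(\|\Delta\|_2^3). \tag{5}$$

Here $M_0^+$ is the pseudoinverse. In particular, for small $t\ne0$,

$$\operatorname{rank}(M_0+tM_1)\ge\operatorname{rank}M_0+\operatorname{rank}(PM_1Q). \tag{6}$$

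**Step 1: Reduction to $k=1$.** Let $\rho_j$ be the maximal rank of $\Phi$ on matrices of rank at most $j$. Since $\rho_0=0$ and $\rho_k\le\alpha$, some $j\le k$ has $\ell:=\rho_j-\rho_{j-1}\le\lfloor\alpha/k\rfloor$. Take the kernel projections of a value attaining $\rho_{j-1}$. By Eq. (6), $P\Phi Q$ has rank at most $\ell$ on rank-one matrices. As $\rho_{j-1}+2\ell\le\alpha+\ell$, it suffices to show that every such map belongs to $\mathcal K(\ell,2\ell)$.

**Step 2: Second derivatives.** Rename this map $\Phi$. Let $M_0=\Phi(u_0,v_0)$ have maximal rank, which we may take to be $\ell$, and let $P,Q$ be its kernel projections. Factor $M_0^+=J_1J_2$ with inner dimension $\ell$, and set

$$A_1(u)=P\Phi(u,v_0)J_1,\qquad A_2(v)=P\Phi(u_0,v)J_1,$$
$$B_1(u)=J_2\Phi(u,v_0)Q,\qquad B_2(v)=J_2\Phi(u_0,v)Q.$$

The Schur complement (5) of $\Phi(u_0+su,v_0+tv)$ vanishes for small $s,t$. Its coefficients of $st$ and $s^2$ give

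$$P\Phi(u,v)Q=A_1(u)B_2(v)+A_2(v)B_1(u),\qquad A_1(u)B_1(u)=0 .$$

Differentiating the Schur complement is the method of Moshkovitz and Zhu (2026). The first identity gives $2\ell$ terms, and we use the second to halve this number.

**Step 3: Splitting the inner space.** Let $u_1$ maximize the rank of $B_1(u)$. Let $\Pi$, $P_1$ and $Q_1$ project onto the range of $B_1(u_1)$, onto $\ker A_1(u_1)^\top$ and onto $\ker B_1(u_1)$. Polarization gives $A_1(u)B_1(u_1)=-A_1(u_1)B_1(u)$, so $P_1A_1(u)\Pi=0$. Eq. (6) and maximality give $(I-\Pi)B_1(u)Q_1=0$. Therefore

$$P_1P\Phi(u,v)QQ_1=P_1A_1(u)(I-\Pi)B_2(v)Q_1+P_1A_2(v)\,\Pi\,B_1(u)Q_1 .$$

This is a sum of $\ell$ terms. Each of $P,P_1,Q,Q_1$ has corank at most $\ell$, so $\Phi\in\mathcal K(\ell,2\ell)$. ∎

### A.2 Three lemmas

A *weight of size $w$* is a positive definite matrix $G\preceq I$ with $\operatorname{tr}(I-G)\le w$. In Lemma 1, the distance between $\Phi$ and $\Phi'$ is either $\|\Phi-\Phi'\|$ or $(\mathbb E\|\Phi(X)-\Phi'(X)\|_F^2)^{1/2}$.

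**Lemma 1.** *Let $G,H$ be weights of size $w$ and let $0<\theta<1$. If $G^{1/2}\Phi H^{1/2}$ is within distance $e$ of a member of $\mathcal K(m,r)$, then $\Phi$ is within distance $e/(1-\theta)$ of a member of $\mathcal K(m,r+w/\theta)$.*

*Proof.* Let $P,Q$ be the spectral projections of $G,H$ for eigenvalues at least $1-\theta$. Their coranks are at most $w/\theta$. Multiply the approximation by $PG^{-1/2}$ and $H^{-1/2}Q$, each of norm at most $(1-\theta)^{-1/2}$, and add $\Phi-P\Phi Q$. ∎

The next lemma is a regularized form of the scalings of Forster (2002) and Gurvits (2004). The size of its weights does not depend on the magnitudes of the terms.

**Lemma 2.** *Let $\Phi_0\in\mathcal K(m,0)$ be real and let $\delta,\kappa>0$. There are weights $G,H$ of size $m/\delta$, numbers $c_1\ge c_2\ge\dots\ge0$, and at most $m$ terms $\phi_s$ with factors $\beta_{1s},\beta_{2s}$, such that*

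$$\Big\|G^{1/2}\Phi_0H^{1/2}-\sum_sc_s\phi_s\Big\|\le\kappa,\qquad \sum_s\beta_{1s}\beta_{1s}^\top\preceq2\delta I,\qquad \sum_s\beta_{2s}\beta_{2s}^\top\preceq2\delta I .$$

*Within each type of term, the left factors are orthonormal for the Frobenius inner product, and so are the right factors. If $\Phi_0$ has only direct terms, so does the sum.*

*Proof.* Let $b_s$ be the left factors of $\Phi_0$. Let $\Gamma_G$ have entries $\operatorname{tr}(b_s^\top Gb_t)$ when $s,t$ have the same type, and zero otherwise. For $\rho>0$, minimize

$$\operatorname{tr}G-\log\det G+\delta^{-1}\log\det(\rho I+\Gamma_G)$$

over $G\succ0$. The last summand is bounded below and the rest is coercive, so a minimizer exists.

Recombining the left and right factors of one type by the same orthogonal matrix leaves $\Phi_0$ and the objective unchanged. We may thus assume that $\Gamma_G=\operatorname{diag}(\gamma_s)$ at the minimizer. The stationarity equation, conjugated by $G^{1/2}$, is

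$$\delta(I-G)=\sum_s\frac{G^{1/2}b_sb_s^\top G^{1/2}}{\rho+\gamma_s}.$$

Hence $G$ is a weight of size $m/\delta$. Discard from $G^{1/2}\Phi_0$ the terms with $\gamma_s<\rho$. Their total norm tends to zero with $\rho$. The remaining matrices $\tilde b_s=\gamma_s^{-1/2}G^{1/2}b_s$ are orthonormal within each type and satisfy $\sum_s\tilde b_s\tilde b_s^\top\preceq2\delta I$.

Repeat this for the right factors of the remaining terms to get $H$, and take $\rho$ small. Then take the SVD of the rearranged sum of each type. The new factors form orthonormal families within the spans of the retained ones. The sum $\sum_s\tilde b_s\tilde b_s^\top$ is the same for every orthonormal basis of a span, so the bounds persist. ∎

For a complex matrix $M$ define

$$G_M=(I+MM^*)^{-1},\qquad H_M=(I+M^*M)^{-1},\qquad N(M)=\sum_j\frac{\sigma_j^2(M)}{1+\sigma_j^2(M)}.$$

Both $G_M$ and $H_M$ are weights of size $N(M)$. The third lemma is a matrix analogue of Dufresnoy's (1941) bound on a spherical derivative by a spherical area.

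**Lemma 3.** *Let $M(z)=M_0+zM_1$, and let $z$ be uniform on the unit circle. Then*

$$N\big(G_{M_0}^{1/2}M_1H_{M_0}^{1/2}\big)\le\mathbb E_z\operatorname{tr}\big[H_{M(z)}M(z)^*\,zM_1\big].$$

*Proof.* The matrix Fejér–Riesz theorem (Rosenblum, 1968) factors a matrix trigonometric polynomial that is positive definite on the circle as $\Omega^*\Omega$, where $\Omega$ is a matrix polynomial invertible on the closed disc. Apply it to $I+M(z)^*M(z)$, and put

$$\Theta(z)=\begin{pmatrix}I\\M(z)\end{pmatrix}\Omega(z)^{-1}=\sum_{j\ge0}\Theta_jz^j .$$

On the circle $\Theta^*\Theta=I$, so $\sum_j\Theta_j^*\Theta_j=I$. Also on the circle,

$$\operatorname{tr}(\Theta^*z\Theta')=\operatorname{tr}\big[H_{M(z)}M(z)^*zM_1\big]-z\operatorname{tr}(\Omega'\Omega^{-1}).$$

The last summand is holomorphic in the disc and vanishes at zero, so its mean is zero. The right side of the lemma therefore equals $\sum_jj\|\Theta_j\|_F^2$.

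Put $W=G_{M_0}^{1/2}M_1H_{M_0}^{1/2}$ and $T=H_{M_0}^{-1/2}\Omega(0)^{-1}$, so that $\Theta_0^*\Theta_0=T^*T$. The matrix $J=G_{M_0}^{1/2}(-M_0\ \ I)$ satisfies $JJ^*=I$ and $J\Theta_1=WT$. Hence

$$T^*(I+W^*W)T\preceq\Theta_0^*\Theta_0+\Theta_1^*\Theta_1\preceq I,$$

which gives $TT^*\preceq(I+W^*W)^{-1}$. It follows that $N(W)\le\operatorname{tr}(I-T^*T)=\sum_{j\ge1}\|\Theta_j\|_F^2$. ∎

### A.3 An approximation up to constant factors

Let

$$F(M)=\sum_j\min\{\sigma_j^2(M),1\}=\min_L\{\operatorname{rank}L+\|M-L\|_F^2\}.$$

The second formula shows that $\sqrt F$ is subadditive. Also $N\le F$, and multiplication by contractions does not increase $F$. The following Khintchine-type estimate is the starting point for Theorem 2.

**Proposition 1.** *Under Condition 1(a), let $\omega=\mathbb EF(\Phi(X))$. Then some $\Phi'\in\mathcal K(C\omega/k,C\omega)$ satisfies $\|\Phi-\Phi'\|^2\le C\omega$.*

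**Step 1: Complex predictors.** Extend $\Phi$ complex-linearly, and replace $u_a,v_a$ by standard complex Gaussian vectors. The new predictor is a combination of four copies of the real one, with coefficients of modulus $1/2$. So its response $M$ has $\mathbb EF(M)\le16\omega$. The real part of a complex member of $\mathcal K(m,r)$ lies in $\mathcal K(2m,2r)$. It thus suffices to find a complex approximation.

**Step 2: Reduction to $k=1$.** Let $M_1=k^{-1/2}\Phi(u_k,v_k)$ and $M_0=M-M_1$. These are independent, and $zM_1$ has the law of $M_1$ when $|z|=1$. Lemma 3 and exchangeability of the $k$ summands give

$$\mathbb EN\big(G_{M_0}^{1/2}M_1H_{M_0}^{1/2}\big)\le\mathbb E\operatorname{tr}(H_MM^*M_1)=\mathbb EN(M)/k\le16\omega/k .$$

Since $M_0$ is the average of $M_0+M_1$ and $M_0-M_1$, we also have $\mathbb EN(M_0)\le64\omega$. We can therefore fix a value of $M_0$ for which $\Xi=k^{-1/2}G_{M_0}^{1/2}\Phi H_{M_0}^{1/2}$ satisfies

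$$N(M_0)\le80\omega,\qquad \mathbb EN(\Xi(u,v))\le\omega_1:=80\omega/k .$$

By Lemma 1 with $\theta=1/2$, it suffices to approximate $\Xi$ by a member of $\mathcal K(C\omega_1,C\omega_1)$ with squared error $C\omega_1$.

**Step 3: Weights depending on $v$.** Put $Z_i=\Xi(e_i,v)=\sum_jv_j\Xi_{ij}$. Let $G,H\succ0$ solve

$$G^{-1}=I+\sum_iZ_iHZ_i^*,\qquad H^{-1}=I+\sum_iZ_i^*GZ_i. \tag{7}$$

Helton, Rashidi Far and Speicher (2007) show that, for a positive linear map $\mathcal S$ on a unital $C^*$-algebra, $W^{-1}=I+\mathcal S(W)$ has a unique solution with strictly positive real part. By uniqueness that solution is Hermitian. Taking $W=G\oplus H$ shows that Eq. (7) has a unique positive definite solution.

With $\tilde Z_i=G^{1/2}Z_iH^{1/2}$, Eq. (7) reads

$$\sum_i\tilde Z_i\tilde Z_i^*=I-G,\qquad \sum_i\tilde Z_i^*\tilde Z_i=I-H. \tag{8}$$

Thus $G,H$ are weights of size $w(v):=\sum_i\|\tilde Z_i\|_F^2$.

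Write Hermitian perturbations of $G,H$ as $G^{1/2}aG^{1/2}$ and $H^{1/2}bH^{1/2}$. In these coordinates, the linearization of Eq. (7) is the identity plus the map

$$(a,b)\mapsto\Big(\sum_i\tilde Z_ib\tilde Z_i^*,\ \sum_i\tilde Z_i^*a\tilde Z_i\Big).$$

By Eqs. (7) and (8), this map has norm at most $1-(1+\sum_i\|Z_i\|_2^2)^{-1}$ for the maximum of the two spectral norms. The implicit function theorem shows that $G,H$ are smooth in $v$, with first derivatives of polynomial growth.

**Step 4: The size of the weights.** We use Gaussian integration by parts, $\mathbb E\,\bar u_ig=\mathbb E\,\partial g/\partial u_i$, with Wirtinger derivatives. Its use on resolvents is standard (Haagerup and Thorbjørnsen, 2005). Fix $v$ and let $Z=\sum_iu_iZ_i$. Since $N(Z)=\operatorname{tr}(Z^*G_ZZ)$ and $\partial(G_ZZ)/\partial u_i=G_ZZ_iH_Z$, we get

$$\mathbb E_u\sum_i\|G_Z^{1/2}Z_iH_Z^{1/2}\|_F^2=\mathbb E_uN(Z). \tag{9}$$

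Let $P,Q$ be the spectral projections of $G_Z,H_Z$ for eigenvalues at least $1/2$. Their coranks are at most $2N(Z)$. Choose projections $\tilde P,\tilde Q$ of the same coranks with $\tilde PG^{1/2}(I-P)=0$ and $(I-Q)H^{1/2}\tilde Q=0$. Then

$$\|\tilde P\tilde Z_i\tilde Q\|_F\le\|PZ_iQ\|_F\le2\|G_Z^{1/2}Z_iH_Z^{1/2}\|_F .$$

By Eq. (8), each of $\sum_i\|(I-\tilde P)\tilde Z_i\|_F^2$ and $\sum_i\|\tilde Z_i(I-\tilde Q)\|_F^2$ is at most $2N(Z)$. Add the three parts and use Eq. (9). This gives $w(v)\le8\,\mathbb E_uN(Z)$, so $\mathbb Ew(v)\le8\omega_1$.

**Step 5: Differentiating the weights.** With $\partial_j=\partial/\partial v_j$, put

$$K_j=G^{-1}\partial_jG,\qquad L_j=(\partial_jH)H^{-1},\qquad D_{ij}=\Xi_{ij}+K_jZ_i+Z_iL_j .$$

Then $\partial_j(GZ_iH)=GD_{ij}H$ and $\partial_jZ_i^*=0$. Differentiating $G+\sum_iGZ_iHZ_i^*=I$ and $H+\sum_iZ_i^*GZ_iH=I$ yields

$$GK_j=-\sum_iGD_{ij}HZ_i^*,\qquad L_jH=-\sum_iZ_i^*GD_{ij}H. \tag{10}$$

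Now $w(v)=\sum_{i,j}\bar v_j\operatorname{tr}(GZ_iH\,\Xi_{ij}^*)$, so $\mathbb Ew(v)=\mathbb E\sum_{i,j}\operatorname{tr}(GD_{ij}H\,\Xi_{ij}^*)$. Substitute $\Xi_{ij}^*=D_{ij}^*-Z_i^*K_j^*-L_j^*Z_i^*$ and apply Eq. (10):

$$\mathbb Ew(v)=\mathbb E\Big[\sum_{i,j}\|G^{1/2}D_{ij}H^{1/2}\|_F^2+\sum_j\|G^{1/2}K_j\|_F^2+\sum_j\|L_jH^{1/2}\|_F^2\Big].$$

Fix $v$ for which both $w(v)$ and the bracket are at most $16\omega_1$. We have

$$G^{1/2}\Xi_{ij}H^{1/2}=G^{1/2}D_{ij}H^{1/2}-(G^{1/2}Z_i)(L_jH^{1/2})-(G^{1/2}K_j)(Z_iH^{1/2}).$$

Let $\Pi$ be the spectral projection of $H$ for eigenvalues below $1/2$. The array $G^{1/2}Z_i\Pi L_jH^{1/2}$ defines at most $2w(v)$ direct terms. Since $\sum_iZ_i^*GZ_i=H^{-1}-I$ is at most $I$ on the range of $I-\Pi$,

$$\sum_{i,j}\|G^{1/2}Z_i(I-\Pi)L_jH^{1/2}\|_F^2\le\sum_j\|L_jH^{1/2}\|_F^2\le16\omega_1 .$$

In the same way, a spectral projection of $G$ splits the last summand into at most $2w(v)$ transposed terms and a squared error of at most $16\omega_1$. Lemma 1 with $\theta=1/2$ completes the proof. ∎

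### A.4 Proof of Theorem 2

Put $\alpha=kd$ and $T_j(M)=\|M-M^{(j)}\|_F$. By homogeneity it suffices to assume $\tau(\alpha)\le\alpha$ and to bound the left side of Eq. (3) by $(1+\epsilon)\alpha$. This also covers $\tau(\alpha)=0$, by scaling $\Phi$ up. Note that $\mathbb EF(\Phi(X))\le2\alpha$. Let $\theta=c\epsilon$ for a small absolute constant $c$, and let $\eta=\theta^6$.

We use two moment bounds. For a real Gaussian matrix $\Gamma=\sum_ig_i\Gamma_i$ with independent standard $g_i$,

$$\mathbb E\|\Gamma\|_{S_4}^4\le\Big\|\sum_i\Gamma_i^\top\Gamma_i\Big\|_F^2+2\Big\|\sum_i\Gamma_i\Gamma_i^\top\Big\|_F^2. \tag{11}$$

This is Wick's formula, with the crossing pairing $\sum_{i,j}\operatorname{tr}[(\Gamma_i^\top\Gamma_j)^2]$ bounded by $\sum_{i,j}\|\Gamma_i^\top\Gamma_j\|_F^2$. Next, a Gaussian polynomial $f$ of degree at most two has $\|f\|_{L^4}\le3\|f\|_{L^2}$ (Janson, 1997, Chapter 5). By Minkowski's inequality, every linear function $\Delta$ of $X$ satisfies

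$$\mathbb E\|\Delta\|_F^4\le81\,(\mathbb E\|\Delta\|_F^2)^2. \tag{12}$$

**Step 1: A remainder with small singular values.** We find projections $P,Q$ of corank at most $C\alpha/\eta$ and a map $\Phi_0\in\mathcal K(Cd/\eta,0)$ such that $W=P\Phi(X)Q-\Phi_0(X)$ satisfies

$$\mathbb E\|W\|_F^2\le C\alpha,\qquad \mathbb E\|W\|_{S_4}^4\le C\eta\alpha. \tag{13}$$

Assume Condition 1(a) first. Proposition 1 gives $\Psi_0$ with $\Phi-\Psi_0\in\mathcal K(Cd,C\alpha)$ and $\|\Psi_0\|^2\le C\alpha$. The entries $\Psi_{ij}(a,b)$ of a map $\Psi$ form four matrices $\Psi^{[1]},\dots,\Psi^{[4]}$, with row and column indices

$$(a,i\mid b,j),\qquad(a,j\mid b,i),\qquad(a\mid b,i,j),\qquad(a,i,j\mid b).$$

Their rank-one components are direct terms, transposed terms and the two kinds of frame components of size one.

Start from $\Psi_0$ and proceed greedily, as in Frieze and Kannan (1999). Remove the leading singular component of $\Psi^{[\ell]}$ whenever $\|\Psi^{[\ell]}\|_2^2$ exceeds $k\eta$ for $\ell\le2$, or exceeds $\eta$ for $\ell\ge3$. Each removal lowers $\|\Psi\|^2$ by that squared singular value. The process therefore stops at a map $\Psi$ with $\Phi-\Psi\in\mathcal K(Cd/\eta,C\alpha/\eta)$.

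The two squared norms in Eq. (11) are fourth powers of the $S_4$ norms of the vertical and horizontal stacks of the $\Gamma_i$. Applying Eq. (11) in $u$ and then in $v$ gives

$$\mathbb E\|\Psi(u,v)\|_{S_4}^4\le9\max_\ell\|\Psi^{[\ell]}\|_{S_4}^4\le9k\eta\|\Psi\|^2 .$$

Expand the fourth moment of $\Psi(X)=k^{-1/2}\sum_a\Psi(u_a,v_a)$. The three pairings of distinct summands are bounded as in Eq. (11), so

$$\mathbb E\|\Psi(X)\|_{S_4}^4\le k^{-1}\mathbb E\|\Psi(u,v)\|_{S_4}^4+3\max_{\ell\ge3}\|\Psi^{[\ell]}\|_{S_4}^4\le12\eta\|\Psi\|^2 .$$

Let $P,Q$ annihilate the frames of $\Phi-\Psi$, and put $\Phi_0=P(\Phi-\Psi)Q$. This gives Eq. (13).

**Step 2: The same claim under Condition 1(b).** Since $X$ is symmetric, we may assume $\Phi_{ij}=\Phi_{ji}$. Let $X^\circ$ follow design (a). Then $X^\circ+X^{\circ\top}=X^+-X^-$, where $X^\pm$ are the independent copies of $X$ built from $(u_a\pm v_a)/\sqrt2$. Hence $\mathbb EF(\Phi(X^\circ))\le8\alpha$, and Step 1 supplies $\Psi_0$ and $\Psi$.

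By Jensen's inequality, any $L^2$ or $L^4$ moment norm of a linear function of $X-\mathbb EX$ is at most twice the corresponding norm at $X^\circ$. So $\Psi(X-\mathbb EX)$ satisfies the bounds in Eq. (13). It remains to treat the fixed matrix $\Psi(\mathbb EX)$, where $\mathbb EX=\sqrt kI$. It has three parts.

- The matrix $\Psi_0(\mathbb EX)$ equals $\Phi(X)-(\Phi-\Psi_0)(X)-\Psi_0(X-\mathbb EX)$, and the middle summand has rank at most $C\alpha$. Hence $F(\Psi_0(\mathbb EX))\le C\alpha$.
- The removed frame components contribute a matrix of rank at most $C\alpha/\eta$.
- The removed terms have unit factors and coefficients $a_s>\sqrt{k\eta}$ with $\sum_sa_s^2\le C\alpha$. Their contribution has nuclear norm at most $\sqrt k\sum_sa_s\le C\alpha/\sqrt\eta$. At most $C\alpha/\eta$ of its singular values exceed $\sqrt\eta$, and the squares of the others sum to at most $C\alpha$.

Thus $\Psi(\mathbb EX)$ is within squared Frobenius distance $C\alpha$ of a matrix of rank at most $C\alpha/\eta$. After moving a further $\lceil\alpha/\eta\rceil$ singular components into the low-rank part, the remainder has squared spectral norm at most $C\eta$. Let $P$ also annihilate the range of the low-rank part. Then Eq. (13) holds. We rewrite all terms of $\Phi_0$ as direct terms, which does not change $\Phi_0(X)$.

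**Step 3: Reweighting.** Under either design, apply Lemma 2 to $\Phi_0$ with $\delta=\eta^2/k$ and sufficiently small $\kappa$. The weights $G,H$ have size $C\alpha/\eta^3$, and

$$\tilde M:=G^{1/2}P\Phi(X)QH^{1/2}=ASB^\top+W,$$

with a new $W$ that is linear in $X$ and still satisfies Eq. (13). Here $S$ is diagonal and lists each $c_s/\sqrt k$ exactly $k$ times, in decreasing order. Its order $t$ is at most $C\alpha/\eta$. The columns of $A$ and $B$ are $\beta_{1s}u_a$ and $\beta_{2s}v_a$ for direct terms, with $u_a$ and $v_a$ exchanged for transposed terms.

The matrix $A$ is Gaussian, with $\mathbb EA^\top A=I_t$ and $\mathbb EAA^\top\preceq2\eta^2I$. Eq. (11) gives $\mathbb E\|A^\top A-I\|_F^2\le4\eta^2t$, and likewise for $B$. Hence

$$\zeta:=\|A^\top A-I\|_F^2+\|B^\top B-I\|_F^2+\|W\|_{S_4}^4$$

has mean at most $C\eta\alpha$. The event $\mathcal E=\{\zeta\le\theta^4\alpha\}$ therefore fails with probability at most $C\theta^2$.

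Keep the first $m_0=\lfloor(1+\theta)d\rfloor$ terms. The residual is $\Delta=AS_0B^\top+W$, where $S_0$ is $S$ with its first $km_0$ entries set to zero. This residual is linear in $X$.

**Step 4: Comparison with the SVD.** Put $b=T_\alpha(\tilde M)+\|W\|_F+\sqrt\alpha$. We claim that on $\mathcal E$,

$$\|\Delta\|_F^2\le T_\alpha(\tilde M)^2+C\theta b^2. \tag{14}$$

Pad with zeros so that $p_1,p_2\ge t$. From an SVD $A=\sum_{j\le t}a_jx_jy_j^\top$, define

$$O_1=\sum_{j\le t}x_jy_j^\top,\qquad J_1=I+\sum_{|a_j-1|\le\theta}(a_j^{-1}-1)x_jx_j^\top .$$

Define $O_2,J_2$ from $B$ in the same way. Then $\|J_i-I\|_2\le2\theta$. The ranks of $J_1A-O_1$ and $J_2B-O_2$ add up to at most $\zeta/\theta^2\le\theta^2\alpha$.

Let $L=O_1SO_2^\top$, whose singular values are the entries of $S$, and let $\alpha_1=\lfloor(1+\theta^2)\alpha\rfloor$. The matrices $J_1\tilde MJ_2^\top$ and $L+J_1WJ_2^\top$ differ by a matrix of rank at most $\theta^2\alpha$. Consequently

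$$T_{\alpha_1}(L+W)\le T_\alpha(\tilde M)+C\theta b,\qquad T_{\alpha_1}(L)\le Cb. \tag{15}$$

No bound on the large entries of $S$ is needed here. Also, Hölder's inequality gives

$$|\langle W,Z\rangle|\le2\theta\sqrt\alpha\,\|Z\|_F\quad\text{whenever }\operatorname{rank}Z\le4\alpha. \tag{16}$$

Put $\alpha_2=\max\{\alpha_1,km_0\}\le2\alpha$. Obtain $L_1$ from $L$ by setting the first $\alpha_2$ entries of $S$ to zero, and put $L_2=L-(L+W)^{(\alpha_2)}$. The Eckart–Young theorem and Eq. (15) give $\|L_1\|_F\le\|L_2\|_F\le Cb$. Moreover $L_1-L_2$ has rank at most $4\alpha$, and $\|L_2+W\|_F=T_{\alpha_2}(L+W)$. By Eqs. (15) and (16),

$$\|L_1+W\|_F^2\le\|L_2+W\|_F^2+2\langle W,L_1-L_2\rangle\le T_\alpha(\tilde M)^2+C\theta b^2. \tag{17}$$

Next let $L_0=O_1S_0O_2^\top$. If $\alpha_2=km_0$, then $L_0=L_1$. Otherwise

$$\alpha_2-km_0\le k(\theta^2d-\lfloor\theta d\rfloor)\le\theta k .$$

In that case $L_0-L_1$ contains at most $\theta k$ entries from a group of $k$ equal ones, and the rest of the group belongs to $L_1$. So $\|L_0-L_1\|_F^2\le2\theta\|L_1\|_F^2$. Since $L_0-L_1$ is orthogonal to $L_1$, Eq. (16) shows that the final bound in Eq. (17) also holds for $\|L_0+W\|_F^2$.

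Finally we compare $L_0$ with $AS_0B^\top$. For $a\ge0$, both $(a-1)^2$ and $(a-1)^4$ are at most $(a^2-1)^2$. So $\|A-O_1\|_F^2$ and $\|A-O_1\|_{S_4}^4$ are at most $\zeta$, and likewise for $B$. Expanding the product gives

$$\|AS_0B^\top-L_0\|_F\le3\sqrt\zeta\,\|S_0\|_2\le3\theta^2\sqrt\alpha\,\|S_0\|_2 .$$

If $S_0\ne0$, the entries of $S$ with index in $(\alpha_1,k(m_0+1)]$ are all at least $\|S_0\|_2$, and there are at least $\theta\alpha/2$ of them. Eq. (15) then gives $\theta\alpha\|S_0\|_2^2\le Cb^2$. The last display is thus at most $C\theta b$, which proves Eq. (14).

**Step 5: Conclusion.** We have $T_\alpha(\tilde M)\le T_\alpha(\Phi(X))$, so $\mathbb ET_\alpha(\tilde M)^2\le\alpha$ and $\mathbb Eb^2\le C\alpha$. By Eq. (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|\Delta\|_F^2\mathbf 1_{\mathcal E^c}\big]\le C\theta\,\mathbb E\|\Delta\|_F^2.$$

Together with Eq. (14), this gives $\mathbb E\|\Delta\|_F^2\le(1+C\theta)\alpha$.

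Apply Lemma 1 to $P\Phi Q$, with weights of size $C\alpha\theta^{-18}$, and add $\Phi-P\Phi Q$. The result is a member of $\mathcal K(m_0,C\theta^{-19}\alpha)$ with mean squared error at most $(1+C\theta)\alpha$. Taking $c$ small enough proves the theorem. ∎

### A.5 Proofs of Corollaries 1 and 2

Given $\Phi'\in\mathcal K(m,r)$, let $P,Q$ annihilate its frames. Then $P\Phi'Q\in\mathcal K(m,0)$, and

$$\|M-P\Phi'(X)Q\|_F^2=\|M-PMQ\|_F^2+\|P(M-\Phi'(X))Q\|_F^2 .$$

The first summand has mean at most $2r\mu\,\mathbb E\|M\|_F^2$. This proves Eq. (4), and Corollary 1 follows from Theorem 2.

For Corollary 2, normalize $\|\nu\|_F=1$ and put $V=\sum_{s\le d}\lambda_s^2\le2$. A direct term with unit factors $\beta_1,\beta_2$ and a transposed term with unit factors $\gamma_1,\gamma_2$ have inner product satisfying

$$|\langle\beta_1^\top\gamma_1,\gamma_2^\top\beta_2\rangle|\le\|\beta_1\|_2\|\gamma_2\|_2. \tag{18}$$

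A singular component of $R(\nu)$ with value $\lambda$ satisfies $\lambda^2\beta_1\beta_1^\top\preceq\mathbb EMM^\top$, so $\lambda\|\beta_1\|_2\le\sqrt\mu$. Similarly $\lambda\|\gamma_2\|_2\le\sqrt\mu$ for a component of $R'(\nu)$. Components of the same type are orthogonal. Hence

$$\mathrm{err}(d,0)\le\|\nu-\nu_d\|_F^2\le1-V+d^2\mu .$$

Conversely, apply Lemma 2 to any $\Phi'\in\mathcal K(d,0)$ with $\delta=\sqrt\mu$, and let $\tilde\Phi=G^{1/2}\Phi H^{1/2}$. The size of the weights gives $\|\tilde\Phi\|^2\ge1-2d\sqrt\mu$. By Eq. (18), the Gram matrix of the $\phi_s$ has least eigenvalue at least $1-2d\sqrt\mu$. The numbers $\langle\tilde\Phi,\phi_s\rangle$ are diagonal entries of two matrices, of total order at most $d$, obtained from $R(\nu)$ and $R'(\nu)$ by multiplying by contractions. Their squares therefore sum to at most $V$. For small $\mu$ it follows that

$$(\|\Phi-\Phi'\|+\kappa)^2\ge1-2d\sqrt\mu-\frac{V}{1-2d\sqrt\mu}.$$

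Letting $\kappa\to0$ gives $\mathrm{err}(d,0)\ge1-V-o(1)$. Corollary 1, with $\epsilon\to0$ slowly, gives $\mathrm{err}(d,0)=\tau(kd)+o(1)$. This proves the first assertion, and also that $\mathbb E\|M^{(kd)}\|_F^2=V+o(1)$.

The map $Y\mapsto\|Y^{(kd)}\|_F$ is a norm bounded by $\sqrt{kd}\,\|Y\|_2$. So the noise changes $(n^{-1}\sum_i\|Y_i^{(kd)}\|_F^2)^{1/2}$ by $o_P(1)$. By Eq. (12), $\|M^{(kd)}\|_F^2$ has variance at most $81$. Chebyshev's inequality now gives $n^{-1}\sum_i\|Y_i^{(kd)}\|_F^2=V+o_P(1)$. Subtracting the same statement for $d-1$ completes the proof. ∎
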